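# Exact Uniqueness Conditions for Non-Homogeneous Multi-Linear Equations with $\mathcal M$-Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the equation $\mathcal A_mx^{m-1}+\cdots+\mathcal A_rx^{r-1}=b$, where the coefficients are $\mathcal M$-tensors, $\mathcal A_m$ is nonsingular and $b>0$. Deng, Ding and Guo asserted that its positive solution is always unique. We show that this fails for two quadratic equations, and we determine when the solution is unique for every $b>0$. For given tensors, this holds exactly when the Jacobian is an M-matrix at every positive point with positive image. For a given off-diagonal zero pattern, a combinatorial condition is necessary and sufficient for uniqueness with all coefficients on that pattern. For fixed orders, the condition can be tested in polynomial time if $r=2$ and is coNP-complete if $3\le r<m$. We also classify the patterns for symmetric tensors. In particular, symmetric equations with two consecutive orders always have a unique positive solution. Under either pattern condition, the classical splitting methods, with relaxation parameter at most one, converge globally and at least linearly.

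**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, existence and uniqueness, zero patterns, symmetric tensors, splitting methods*

**Mathematics Subject Classification:** *15A69, 15B48, 47H07, 65H10*

## 1 Introduction

Polynomial systems written with tensors occur in discretized differential equations ([5, 9]) and in population models with higher-order interactions ([4]). In these models only positive solutions are meaningful, and one needs to know whether the data determine such a solution.

Let $\mathbb R^{[k,n]}$ be the space of real tensors of order $k$ and dimension $n$, and let $[n]=\{1,\dots,n\}$. For $\mathcal A\in\mathbb R^{[k,n]}$ put
$$(\mathcal Ax^{k-1})_i=\sum_{i_2,\dots,i_k=1}^n\mathcal A_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k},\qquad i\in[n].$$
Inequalities between vectors or tensors are entrywise. We write $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum.

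In 2016, Ding and Wei [9] proved that $\mathcal Ax^{m-1}=b$ has exactly one positive solution when $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $b>0$. The extremal solutions for $b\ge0$ are studied in [13]. In 2018, Yan et al. [19] obtained real solutions of non-homogeneous equations from a condition on the leading tensor. In 2022, Deng, Ding and Guo [5, Theorem 2.6] proved that a non-homogeneous equation with $\mathcal M$-tensors has a positive solution, and asserted that it is unique. In 2024, Cui et al. [4, Theorem 1] asserted uniqueness when a single vector $v>0$ satisfies $\mathcal A_kv^{k-1}>0$ for all orders $k$. Both uniqueness assertions are refuted below.

A separate line of work characterizes injectivity or unique solvability of polynomial systems for all positive values of their parameters ([3, 6, 16]). Our question differs because the $\mathcal M$-property restricts the sizes of the coefficients. Example 5.2 shows that this changes the answer.

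A $\mathcal Z$-tensor is a tensor with nonpositive off-diagonal entries. An $\mathcal M$-tensor has the form $s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $s$ is at least the spectral radius $\rho(\mathcal B)$. It is nonsingular if $s>\rho(\mathcal B)$. We use the following characterization.

**Proposition 1.1** ([8, 20])**.** *A $\mathcal Z$-tensor $\mathcal A\in\mathbb R^{[k,n]}$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal Av^{k-1}>0$ for some $v>0$.*

Fix $2\le r\le m$. The subject of this paper is
$$F(x):=\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_rx^{r-1}=b,\qquad \mathcal A_k\in\mathbb R^{[k,n]}.\tag{1.1}$$
We call (1.1) an *$\mathcal M$-equation* if all $\mathcal A_k$ are $\mathcal M$-tensors and $\mathcal A_m$ is nonsingular. We call it *uniquely solvable* if it has exactly one positive solution for every $b>0$. The setting of [9] is $r=m$, and that of [5] is $r=2$.

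Consider the system
$$\begin{cases}x_1^2-112x_2^2+44x_1=29,\\ x_2^2-x_1+3x_2=1.\end{cases}\tag{1.2}$$
Both coefficient tensors are nonsingular $\mathcal M$-tensors: take $v=(11,1)^\top$ for $\mathcal A_3$ and $v=\mathbf 1$ for $\mathcal A_2$. Nevertheless $(3,1)$, $(9,2)$ and $(17,3)$ all solve (1.2). The proof in [5] uses the inequality $F(\tau x)<F(x)$ for a solution $x$ and $0<\tau<1$. It fails here for $x=(9,2)^\top$ and $\tau=1/2$.

We replace the uniqueness assertion by three necessary and sufficient conditions for unique solvability.

- Theorem 2.3 treats given tensors.
- Theorem 2.8, the main result, treats all $\mathcal M$-equations on a given off-diagonal zero pattern. Its case $r=m$ is the theorem of Ding and Wei.
- Theorem 2.9 treats all symmetric $\mathcal M$-equations on a given off-diagonal pattern. The condition is that each index of a permitted off-diagonal entry of order $k$ occurs in that entry at least $k-r$ times.

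These theorems are proved in Section 2. Section 3 determines the complexity of the condition in Theorem 2.8, and Section 4 proves global convergence of splitting methods. Examples follow in Section 5, and Section 6 concludes.

## 2 Existence and Uniqueness of Positive Solutions

We write $A[K]$ for the principal submatrix of $A$ on $K$, and we regard every $1\times1$ matrix as irreducible. Besides the Perron–Frobenius theorem, we use these facts from [2, Chapter 6].

- A Z-matrix is an M-matrix if and only if all its principal minors are nonnegative.
- Adding a diagonal matrix with nonnegative (positive) diagonal to an M-matrix gives an M-matrix (a nonsingular M-matrix).
- A nonsingular M-matrix has a nonnegative inverse.
- Proper principal submatrices of an irreducible M-matrix are nonsingular M-matrices.

Up to and including Theorem 2.3, we assume only that all $\mathcal A_k$ are $\mathcal Z$-tensors and that $\mathcal A_m$ is a nonsingular $\mathcal M$-tensor. Then $F'(x)$ is a Z-matrix for $x\ge0$, and
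$$0\le x\le y,\quad x_i=y_i\quad\Longrightarrow\quad F_i(x)\ge F_i(y).\tag{2.1}$$
A vector $x\ge0$ is a *subsolution* if $F(x)\le b$ and a *supersolution* if $F(x)\ge b$.

We begin with two lemmas on extremal solutions. The first uses the standard monotone iteration of [1], as do the existence proofs in [5, 9].

**Lemma 2.1.** *Let $b>0$. There are $v>0$ and $\lambda_0>0$ with $F(\lambda v)>b$ for all $\lambda\ge\lambda_0$. For any such pair, put $z=\lambda_0v$. Then:*

(i) *Every subsolution is less than $z$, and every supersolution is positive.*

(ii) *There are positive solutions $\underline x\le\overline x$ such that $\underline x$ lies below every supersolution and $\overline x$ lies above every subsolution. Both are nondecreasing in $b$.*

(iii) *The Brouwer degree of $F$ on $Q=\{x:0<x<z\}$ with respect to $b$ is $1$.*

*Proof.* Choose $v>0$ with $\mathcal A_mv^{m-1}>0$. Then $F(\lambda v)>b$ for all large $\lambda$.

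(i) Let $x\ge0$. If $\lambda=\max_jx_j/v_j\ge\lambda_0$ and the maximum is attained at $i$, then (2.1) gives $F_i(x)\ge F_i(\lambda v)>b_i$. If $x_i=0$, then $F_i(x)\le0<b_i$.

(ii) For small $\tau>0$, the map $T(x)=x+\tau(b-F(x))$ has a nonnegative Jacobian on $[0,z]$, so it preserves order there. Since $T(0)\ge0$ and $T(z)\le z$, the sequences $T^l(0)$ and $T^l(z)$ converge monotonically to solutions $\underline x\le\overline x$. These are positive by (i).

A subsolution $x$ satisfies $x\le z$ and $x\le T(x)$, so $x\le T^l(z)$ for all $l$. If $y$ is a supersolution, so is $u=\min(y,z)$ by (2.1). Hence $T^l(0)\le u\le y$ for all $l$. Finally, if $b\le b'$, then $\overline x(b)$ is a subsolution for $b'$ and $\underline x(b')$ is a supersolution for $b$.

(iii) At each point of $\partial Q$, some $x_i$ equals $0$ or $z_i$. For this $i$, the numbers $F_i(x)-b_i$ and $x_i-z_i/2$ have the same strict sign. So the linear homotopy between $F(x)-b$ and $x-z/2$ has no zero on $\partial Q$. □

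**Lemma 2.2.** *Let $y$ be $\underline x$ or $\overline x$. If $F'(y)$ is an M-matrix, then $y$ is an isolated solution.*

*Proof.* Draw an arc $i\to j$ when $j\ne i$ and $x_j$ occurs in $F_i$. This is equivalent to $F'(y)_{ij}<0$. Let $C$ be a strongly connected component, fix $j\in C$, and put $C'=C\setminus\{j\}$. If $C'\neq\emptyset$, then $F'(x)[C']$ is a nonsingular M-matrix at $x=y$, and hence near $y$.

Consider the points near $y$ that agree with $y$ outside $C$ and satisfy the equations indexed by $C'$. By the implicit function theorem they form an analytic curve $x(s)$ with $x_j(s)=y_j+s$. This curve is nondecreasing, because
$$\frac{d}{ds}x_{C'}(s)=-\big(F'(x(s))[C']\big)^{-1}\big(F'(x(s))_{ij}\big)_{i\in C'}\ge0.$$

Suppose $F_j(x(s))\equiv b_j$. By (2.1), $x(s)$ is then a subsolution for small $s>0$ and a supersolution for small $s<0$. This contradicts Lemma 2.1(ii), whether $y=\overline x$ or $y=\underline x$. Hence $s=0$ is an isolated zero of the analytic function $F_j(x(s))-b_j$. So, with the variables outside $C$ fixed at their values in $y$, the equations indexed by $C$ locally force $x_C=y_C$.

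Order the components so that the equations of each involve only its own variables and those of earlier components. By induction, a solution close enough to $y$ agrees with $y$ on every component. □

These lemmas give a criterion for given tensors. Its proof follows the degree arguments of Amann [1]. The use of analyticity for order-preserving maps also appears in Jiang [14]. Put
$$\Omega=\{x>0:F(x)>0\}.$$

**Theorem 2.3.** *Let all $\mathcal A_k$ be $\mathcal Z$-tensors and let $\mathcal A_m$ be a nonsingular $\mathcal M$-tensor. Then (1.1) is uniquely solvable if and only if $F'(x)$ is an M-matrix for every $x\in\Omega$. If this fails at $y\in\Omega$, there are at least three positive solutions for $b=F(y)$.*

*Proof.* Suppose $F'(y)$ is not an M-matrix. The Perron–Frobenius theorem gives $\mu>0$ and a nonzero $h\ge0$ with $F'(y)h=-\mu h$. For $b=F(y)$ and small $\varepsilon>0$, the vector $y+\varepsilon h$ is a subsolution and $y-\varepsilon h$ is a supersolution. This follows from Taylor's formula in rows with $h_i>0$, and from (2.1) in rows with $h_i=0$. Thus $\underline x\le y-\varepsilon h$ and $\overline x\ge y+\varepsilon h$, so $\underline x,y,\overline x$ are distinct.

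Conversely, suppose $F'$ is an M-matrix throughout $\Omega$ and $\underline x\ne\overline x$ for some $b>0$. All solutions in $\overline Q$ lie in $U=Q\cap\Omega$, so $\deg(F,U,b)=1$. By Lemma 2.2, there are disjoint closed balls in $U$, centred at $\underline x$ and $\overline x$, that contain no other solution.

Take one of these balls, with centre $y$. For small $\varepsilon>0$, the map $F(x)+\varepsilon(x-y)$ has the same degree on the ball as $F$. It takes the value $b$ at $y$ and has positive Jacobian determinant throughout the ball. So each ball contributes at least $1$ to the degree.

The rest of $U$ contributes a nonnegative number. Indeed, its degree is a sum of signs of $\det F'\ge0$ over the preimages of a regular value near $b$. Hence $\deg(F,U,b)\ge2$, a contradiction. □

We now turn to zero patterns. From here on,
$$\delta=r-1\ge 1.$$
For $\alpha\in\mathbb Z_{\ge0}^n$ write $x^\alpha=\prod_jx_j^{\alpha_j}$, $|\alpha|=\sum_j\alpha_j$ and $\operatorname{supp}\alpha=\{j:\alpha_j>0\}$.

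**Definition 2.4.** A *pattern* is a tuple $S=(S_1,\dots,S_n)$, where $S_i$ is a set of exponents $\alpha$ with $\delta\le|\alpha|\le m-1$ and $\alpha\ne|\alpha|e_i$. Equation (1.1) is *supported on $S$* if
$$F_i(x)=\sum_{k=r}^ma_{ki}x_i^{k-1}-\sum_{\alpha\in S_i}c_{i\alpha}x^\alpha,\qquad c_{i\alpha}\ge0.\tag{2.2}$$
The pattern places no restriction on the diagonal entries $a_{ki}$.

- A *selection* consists of a nonempty set $K\subseteq[n]$ and one exponent $\alpha^i\in S_i$ for each $i\in K$. Its *exponent matrix* is $E=(\alpha^i_j)_{i,j\in K}$. The selection is *irreducible* if $E$ is.
- A selection is *balanced* if all $\alpha^i$ have the same degree and have support in $K$.
- An *obstruction* is an irreducible selection that is not balanced and satisfies $\rho(E)>\delta$.

For instance, (1.2) has the obstruction $\alpha^1=2e_2$, $\alpha^2=e_1$, with $\rho(E)=\sqrt2>1$.

Bounds on the spectral radius of an exponent matrix are a familiar source of uniqueness ([12]). The definition above also allows balanced selections with $\rho(E)>\delta$. The next lemma is what controls them.

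**Lemma 2.5.** *Let $E$ be an irreducible nonnegative matrix whose row sums all equal $d\ge\delta$. Suppose every proper principal submatrix of $E$ has spectral radius at most $\delta$. For $w>0$ put $t_i=w_i^{-d}\prod_jw_j^{E_{ij}}$. Then*
$$W=\delta I-E+(d-\delta)\operatorname{diag}(t)$$
*is an M-matrix.*

*Proof.* Put $B=\delta I-E$. The proper principal submatrices of $B$ are M-matrices, and hence so are those of $W$. It remains to show $\det W\ge0$. Define
$$f(s)=\det\big(B+(d-\delta)\operatorname{diag}(\exp s_i)\big)=\det B+\sum_{J\ne\emptyset}(d-\delta)^{|J|}\det B[J^c]\,\exp\Big(\sum_{j\in J}s_j\Big),$$
where the empty determinant is $1$. All coefficients in the last sum are nonnegative, so $f$ is convex.

Let $L=dI-E$. Its kernel is spanned by $\mathbf 1$, so $f(0)=\det L=0$. From $L\operatorname{adj}L=(\operatorname{adj}L)L=0$ we get $\operatorname{adj}L=\mathbf 1\pi^\top$ with $\pi^\top L=0$. Therefore $\nabla f(0)=(d-\delta)\pi$. Since $\log t=-L\log w$, convexity gives
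$$\det W=f(\log t)\ge f(0)-(d-\delta)\pi^\top L\log w=0.\qquad\square$$

**Note 2.6.** Take $E=\mathbf 1\gamma^\top-I$ for a positive integer vector $\gamma$, with the least admissible $\delta$. After minimizing over $w$, Lemma 2.5 becomes the inequality of Kober [15] and Diananda [7]:
$$\Big(\sum_iq_iu_i\Big)^2\le(1-q)\sum_iq_iu_i^2+q\prod_iu_i^{2q_i},\qquad u\ge0,\quad q_i=\gamma_i/|\gamma|,\quad q=\min_iq_i.$$
The lemma is a nonsymmetric extension of that inequality. It is also related to the bounds of Friedland and Karlin [10] for diagonally scaled nonnegative matrices.

The next lemma decomposes the Z-matrix
$$H(x)=F'(x)\operatorname{diag}(x)-\delta\operatorname{diag}(F(x)).\tag{2.3}$$

**Lemma 2.7.** *Let all $\mathcal A_k$ be nonsingular $\mathcal M$-tensors, let (2.2) hold, and let $x>0$. There are positive vectors $w^{(\delta)},\dots,w^{(m-1)}$ and a diagonal matrix $D\ge0$ such that $H(x)=D+H_0$, where row $i$ of $H_0$ is*
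$$\sum_{\alpha\in S_i}c_{i\alpha}x^\alpha\Big[\big(\delta+(|\alpha|-\delta)t_{i\alpha}\big)e_i-\alpha\Big]^\top,\qquad t_{i\alpha}=\frac{(w^{(|\alpha|)})^\alpha}{(w_i^{(|\alpha|)})^{|\alpha|}}.\tag{2.4}$$

*Proof.* By (2.2), row $i$ of $H(x)$ is
$$\sum_{d=\delta}^{m-1}(d-\delta)a_{d+1,i}x_i^d\,e_i^\top+\sum_{\alpha\in S_i}c_{i\alpha}x^\alpha(\delta e_i-\alpha)^\top.$$
For each $d$ separately, choose $v>0$ with $\mathcal A_{d+1}v^d>0$ and set $w^{(d)}_j=v_j/x_j$. Then
$$a_{d+1,i}x_i^d\ \ge\sum_{\alpha\in S_i,\ |\alpha|=d}c_{i\alpha}v^\alpha\frac{x_i^d}{v_i^d}\ =\sum_{\alpha\in S_i,\ |\alpha|=d}c_{i\alpha}x^\alpha t_{i\alpha}.$$
Multiply by $d-\delta\ge0$ and sum over $d$. □

With these lemmas we can prove the main theorem.

**Theorem 2.8.** *Every $\mathcal M$-equation supported on a pattern $S$ is uniquely solvable if and only if $S$ has no obstruction. More precisely:*

(i) *If there is no obstruction, then for every such equation $F'(x)$ is a nonsingular M-matrix on $\Omega$.*

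(ii) *If there is an obstruction, then there are nonsingular $\mathcal M$-tensors $\mathcal A_r,\dots,\mathcal A_m$ supported on $S$, with all $c_{i\alpha}>0$, and a vector $b>0$ for which (1.1) has at least three positive solutions.*

*Proof.* By Theorem 2.3 it suffices to prove (i) and (ii).

(i) We show that $H(x)$ is an M-matrix for every $x>0$. This suffices, because on $\Omega$ the matrix $F'(x)\operatorname{diag}(x)=H(x)+\delta\operatorname{diag}(F(x))$ is then a nonsingular M-matrix. Replacing $\mathcal A_k$ by $\mathcal A_k+\varepsilon\mathcal I$ and letting $\varepsilon\downarrow0$, we may assume that all $\mathcal A_k$ are nonsingular. By Lemma 2.7, it remains to show that $\det H_0[K]\ge0$ for every nonempty $K$.

We expand the determinant by linearity in each row, as is done in the injectivity theory of [3, 16]. By (2.4), $\det H_0[K]$ is a nonnegative combination, over all selections on $K$, of the determinants of
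$$W=\delta I-E+\operatorname{diag}\big((|\alpha^i|-\delta)t_{i\alpha^i}\big)_{i\in K}.\tag{2.5}$$
Each such determinant factors over the irreducible diagonal blocks of $E$, and each block is again the exponent matrix of a selection. So we may assume that the selection is irreducible.

If $\rho(E)\le\delta$, then $W$ is an M-matrix plus a nonnegative diagonal matrix, and $\det W\ge0$.

If $\rho(E)>\delta$, the selection is balanced, say of degree $d$. Consider an irreducible diagonal block $E[K']$ of a proper principal submatrix of $E$. Since $E$ is irreducible and $K'\ne K$, some $\alpha^i$ with $i\in K'$ has support not contained in $K'$. So the selection restricted to $K'$ is not balanced. As it is not an obstruction, $\rho(E[K'])\le\delta$. Thus all proper principal submatrices of $E$ have spectral radius at most $\delta$. Lemma 2.5, applied with the restriction of $w^{(d)}$ to $K$, gives $\det W\ge0$.

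(ii) Let $(\alpha^i)_{i\in K}$ be an obstruction. For $\varepsilon>0$ put $p_\varepsilon(t)=\varepsilon\sum_{k=r}^mt^{k-1}$ and define
$$F_i(x)=p_\varepsilon(x_i)+x_i^\delta-x^{\alpha^i}\quad(i\in K),\qquad F_i(x)=p_\varepsilon(x_i)\quad(i\notin K).$$

We first check that each $\mathcal A_{d+1}$ is a nonsingular $\mathcal M$-tensor. Let $K_d=\{i\in K:|\alpha^i|=d\}$. If $K_d=\emptyset$, the tensor is diagonal with positive diagonal. Otherwise consider $P=(\alpha^i_j/|\alpha^i|)_{i,j\in K}$, which is irreducible with row sums at most $1$. Either $K_d\ne K$, or $K_d=K$ and some row sum is less than $1$ because the selection is not balanced. In both cases $\rho(P[K_d])<1$.

Solve $(I-P[K_d])u=\mathbf 1$. Put $v_i=\exp(\lambda u_i)$ on $K_d$ and $v_i=1$ elsewhere. For $i\in K_d$,
$$v^{\alpha^i}/v_i^d=\exp(-\lambda d)<\varepsilon$$
when $\lambda$ is large. Hence $\mathcal A_{d+1}v^d>0$, and Proposition 1.1 applies.

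Next, $F(\mathbf 1)=p_\varepsilon(1)\mathbf 1>0$ and
$$F'(\mathbf 1)[K]=(\delta+p_\varepsilon'(1))I-E.$$
Since $\rho(E)>\delta$, this matrix has a negative principal minor for small $\varepsilon$. Fix such an $\varepsilon$. All the inequalities obtained are strict, so they survive when a small positive number is added to every $c_{i\alpha}$ with $\alpha\in S_i$. Theorem 2.3 now gives three positive solutions for $b=F(\mathbf 1)$. □

Symmetry ties different rows together, and it gives uniqueness on more patterns. The *type* of an entry $\mathcal A_{i_1\cdots i_k}$ is $\gamma=e_{i_1}+\cdots+e_{i_k}$. A *symmetric pattern* is a set $\Gamma$ of off-diagonal types with $r\le|\gamma|\le m$. Symmetric $\mathcal Z$-tensors whose nonzero off-diagonal entries have types in $\Gamma$ correspond exactly to the maps
$$F_i(x)=\sum_{k=r}^ma_{ki}x_i^{k-1}-\sum_{\gamma\in\Gamma,\ \gamma_i>0}c_\gamma\gamma_ix^{\gamma-e_i},\qquad c_\gamma\ge0.\tag{2.6}$$

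**Theorem 2.9.** *Every symmetric $\mathcal M$-equation of the form (2.6) is uniquely solvable if and only if*
$$\gamma_j\ge|\gamma|-r\qquad\text{for all }\gamma\in\Gamma\text{ and }j\in\operatorname{supp}\gamma.\tag{2.7}$$
*If (2.7) holds, then $F'(x)$ is a nonsingular M-matrix on $\Omega$. If it fails, then some such equation with $b>0$ has at least three positive solutions. That equation can be chosen with all $c_\gamma>0$ and with a single $v>0$ satisfying $\mathcal A_kv^{k-1}>0$ for all $k$.*

*Proof.* Assume (2.7). As in the previous proof, we may assume that all $\mathcal A_k$ are nonsingular, and it suffices to show that $H_0$ is an M-matrix.

For $\gamma\in\Gamma$, take the selection $\alpha^i=\gamma-e_i$ on $K=\operatorname{supp}\gamma$. Its exponent matrix $E=\mathbf 1\gamma_K^\top-I$ is irreducible with row sums $|\gamma|-1$. For a nonempty proper subset $K'\subset K$, condition (2.7) gives
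$$\rho(E[K'])=\sum_{j\in K'}\gamma_j-1\le r-1=\delta.$$
By Lemma 2.5, the matrix $W_\gamma$ given by (2.5) for this selection is an M-matrix.

The off-diagonal entries of $\operatorname{diag}(\gamma_K)W_\gamma$ are $-\gamma_i\gamma_j$. So this is a symmetric M-matrix, and it is positive semidefinite. Extend it by zeros to an $n\times n$ matrix $V_\gamma$. By (2.4) and (2.6),
$$\operatorname{diag}(x)H_0=\sum_{\gamma\in\Gamma}c_\gamma x^\gamma V_\gamma$$
is positive semidefinite. Hence all principal minors of $H_0$ are nonnegative.

Conversely, suppose $0<\gamma_j<|\gamma|-r$ for some $\gamma\in\Gamma$. Put $k=|\gamma|$ and $K=\operatorname{supp}\gamma\setminus\{j\}$. Define
$$F_i(x)=p_\varepsilon(x_i)+\gamma_i\big(x_i^\delta-x^{\gamma-e_i}\big),$$
omitting the second term when $\gamma_i=0$. Then add $Rx_j^{k-1}$ to $F_j$, with $R>0$. We have $F(\mathbf 1)>0$. Row $i$ of $F'(\mathbf 1)[K]$ has sum
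$$p_\varepsilon'(1)+\gamma_i(r-k+\gamma_j).$$
Fix $\varepsilon$ so small that all these sums are negative. Then $F'(\mathbf 1)$ is not an M-matrix, whatever $R$ is.

Let $v_j=\tau>0$ and $v_i=1$ for $i\ne j$. For $i\in K$ we have $(\mathcal A_kv^{k-1})_i=\varepsilon-\gamma_i\tau^{\gamma_j}$, which is positive for small $\tau$. With $\tau$ fixed, component $j$ is positive for large $R$. The remaining components equal $\varepsilon$, and the other tensors are diagonal with positive diagonal. So $v$ serves for all orders. Add a small positive number to every coefficient $c_{\gamma'}$, $\gamma'\in\Gamma$, and apply Theorem 2.3. □

**Corollary 2.10.** *Let $n\ge2$.*

(i) *All $\mathcal M$-equations with orders $r,\dots,m$ are uniquely solvable if and only if $m=r$.*

(ii) *All symmetric ones are uniquely solvable if and only if $m\le r+1$.*

(iii) *For $r=2$, a symmetric pattern guarantees unique solvability of symmetric $\mathcal M$-equations if and only if each of its types of order at least four has the form $2e_i+2e_j$.*

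*Proof.* (i) If $m=r$, every exponent matrix has row sums at most $\delta$, so there is no obstruction. If $m>r$, then $\alpha^1=(\delta+1)e_2$, $\alpha^2=\delta e_1$ is an obstruction.

(ii) Condition (2.7) is automatic for $m\le r+1$. For $m\ge r+2$ it fails at $\gamma=(m-1)e_1+e_2$.

(iii) Condition (2.7) is automatic for $|\gamma|\le3$. In general, applying it to two indices gives $|\gamma|\ge2(|\gamma|-2)$, so $|\gamma|\le4$. For $|\gamma|=4$ it holds exactly when $\gamma=2e_i+2e_j$. □

**Note 2.11.** The diagonal of $\mathcal A_r$ does not occur in $H(x)$. Hence, for $r<m$, the uniqueness statements in Theorems 2.8 and 2.9 remain true when $\mathcal A_r$ is only a $\mathcal Z$-tensor on the given pattern (symmetric, in Theorem 2.9).

## 3 Testing the Uniqueness Condition

Condition (2.7) can be read off entry by entry. The condition in Theorem 2.8 involves exponentially many selections, but it is still tractable in the setting of [5].

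**Theorem 3.1.** *Fix $r$ and $m$, and let a pattern be given by lists of exponents. Deciding whether every $\mathcal M$-equation supported on it is uniquely solvable takes polynomial time if $r=2$ or $r=m$. The problem is coNP-complete if $3\le r<m$.*

*Proof.* For $r=m$ there is never an obstruction.

*The case $r=2$.* An irreducible nonnegative integer matrix has spectral radius greater than $1$ exactly when some row sum is at least $2$. Enumerate the polynomially many choices of $i,l\in[n]$, $\alpha\in S_i$, $\beta\in S_l$ and $J\subseteq[n]$ such that

- either $(l,\beta)=(i,\alpha)$, or $l\ne i$ and $\alpha_l>0$; and
- either $J=\emptyset$ and $|\alpha|\ne|\beta|$, or $J=\{j\}$ with $j\notin\{i,l\}$ and $\beta_j>0$.

For each choice, replace $S_i$ by $\{\alpha\}$ and $S_l$ by $\{\beta\}$. On $[n]\setminus J$, draw an arc $p\to q$ when $q$ lies in the support of a member of $S_p$. Let $R$ be the set of vertices from which $i$ can be reached, including $i$. Call the choice *successful* if $l\in R$ and $\sum_{q\in R}\alpha_q\ge2$. We claim that an obstruction exists exactly when some choice is successful.

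Given a successful choice, select $\alpha$ at $i$. At each other $p\in R$, select an exponent whose support contains the next vertex on a shortest path to $i$. Let $K$ consist of the vertices reachable from $i$ inside $R$ through the selected exponents. The selection on $K$ is irreducible, contains $\alpha$ and $\beta$, and has row sum at least $2$ at $i$. It is not balanced, by the condition on $J$. So it is an obstruction.

Conversely, take an obstruction on $K$ and a row $i_0$ with sum $d\ge2$. If $\alpha^{i_0}_j>0$ for some $j\notin K$, take $i=l=i_0$ and $J=\{j\}$. Otherwise, the indices $p\in K$ with $|\alpha^p|=d$ and $\operatorname{supp}\alpha^p\subseteq K$ form a nonempty proper subset of $K$. By irreducibility, some arc $i\to l$ of $E$ leaves this subset. Take $J=\emptyset$ if $|\alpha^l|\ne d$. If $|\alpha^l|=d$, take $J=\{j\}$ with $j\in\operatorname{supp}\alpha^l\setminus K$. In every case, with $\alpha=\alpha^i$ and $\beta=\alpha^l$, we have $K\subseteq R$, and the choice is successful.

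*The case $3\le r<m$.* An obstruction, together with a negative principal minor of $\delta I-E$, certifies a negative answer. So the problem is in coNP.

For hardness we use the NP-complete problem of deciding whether a loopless digraph with $N$ vertices has a Hamiltonian path from $s$ to $t\ne s$ ([11]). Let $M$ be the least integer with
$$(\delta+1)^M(\delta-1)^N>\delta^{M+N}.$$
Since $\delta\ge2$, we have $(\delta+1)(\delta-1)<\delta^2$ and $(\delta+1)^2(\delta-1)>\delta^3$. Hence $N<M\le2N$.

Call the original arcs heavy. Attach a path from $t$ to $s$ with new inner vertices, consisting of $N$ light arcs and $M-N+1$ heavy arcs. Add one more vertex $o$, with $S_o=\emptyset$. For each arc $p\to q$, put into $S_p$ the exponent $(\delta+1)e_q$ if the arc is heavy, and $(\delta-1)e_q+e_o$ if it is light.

The irreducible selections with $E\ne0$ are the simple cycles. For each of them, $\rho(E)$ is the geometric mean of the weights $\delta\pm1$ along the cycle. Cycles in the original digraph are balanced. Every other cycle is unbalanced, and consists of the new path and a simple path from $s$ to $t$ with $L\le N-1$ arcs. It has $\rho(E)>\delta$ exactly when $M-N+1+L\ge M$, that is, when $L=N-1$. So an obstruction exists exactly when a Hamiltonian path does. □

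## 4 Convergence Analysis

Consider splittings $\mathcal A_k=\mathcal M_k-\overline{\mathcal M}_k$ in which $\mathcal M_k$ is a $\mathcal Z$-tensor and $\overline{\mathcal M}_k\ge0$. Put
$$G(x)=\sum_{k=r}^m\mathcal M_kx^{k-1},\qquad N(x)=\sum_{k=r}^m\overline{\mathcal M}_kx^{k-1}.$$
The associated iteration is
$$G(x^{(l+1)})=N(x^{(l)})+b,\qquad x^{(l+1)}>0.\tag{4.1}$$
If a step has several positive solutions, any of them may be chosen.

This scheme includes the Jacobi-like and Gauss–Seidel-like methods of [5], their simplified and backward forms, and the SOR-like method with $0<\omega\le1$. Theorem 4.2 of [5] gives local convergence under the extra hypothesis
$$\sum_k(k-1)\mathcal A_kx_*^{k-1}>b.\tag{4.2}$$
The results of Section 2 give global convergence without it.

**Theorem 4.1.** *Let (1.1) be an $\mathcal M$-equation with $b>0$ and a unique positive solution $x_*$. For every $x^{(0)}\ge0$, the iteration (4.1) is well defined and converges to $x_*$. Suppose further that the pattern has no obstruction, or that the tensors are symmetric and satisfy (2.7). Then*
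$$\limsup_{l\to\infty}\|x^{(l)}-x_*\|^{1/l}\le\rho\big(G'(x_*)^{-1}N'(x_*)\big)<1.$$

*Proof.* Since $\mathcal M_m\ge\mathcal A_m$, Proposition 1.1 shows that $\mathcal M_m$ is a nonsingular $\mathcal M$-tensor. So Lemma 2.1 applies to $G$. For $x\ge0$, let $\underline T(x)$ and $\overline T(x)$ be the least and greatest positive solutions $y$ of $G(y)=N(x)+b$. Both maps preserve order.

Choose $z=\lambda_0v\ge x^{(0)}$ as in Lemma 2.1 for $F$. For $\lambda\ge\lambda_0$,
$$G(\lambda v)>N(\lambda v)+b\ge N(z)+b.$$
Lemma 2.1(i), applied to $G$, gives $\overline T(z)\le z$. By induction,
$$\underline T^{\,l}(0)\le x^{(l)}\le\overline T^{\,l}(z).$$
The left side increases and the right side decreases. Their limits are nonnegative solutions of $G(x)=N(x)+b$, so both equal $x_*$.

Under either further assumption, $F'(x_*)$ is a nonsingular M-matrix. So is the Z-matrix $G'(x_*)\ge F'(x_*)$. Thus $F'(x_*)=G'(x_*)-N'(x_*)$ is a regular splitting of a matrix with nonnegative inverse, and the stated spectral radius is less than $1$ ([2, Chapter 7]).

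For large $l$ we have $x^{(l+1)}=G^{-1}(N(x^{(l)})+b)$, where $G^{-1}$ is the local inverse at $x_*$. The derivative of this map at $x_*$ is $G'(x_*)^{-1}N'(x_*)$. Its spectral radius bounds the root convergence factor ([17, Section 10.1]). □

## 5 Examples

All examples have $r=2$ and can be checked exactly.

**Example 5.1** (diagonal dominance does not suffice)**.** Both coefficient tensors of
$$121x_1^2-112x_2^2+484x_1=29,\qquad 2x_2^2-x_1x_3+6x_2=2,\qquad x_3^2+x_3=506$$
are strictly diagonally dominant, so $\mathcal A_3\mathbf 1^2>0$ and $\mathcal A_2\mathbf 1>0$. Yet $(3/11,1,22)$, $(9/11,2,22)$ and $(17/11,3,22)$ are solutions. The obstruction is $\alpha^1=2e_2$, $\alpha^2=e_1+e_3$ on $K=\{1,2\}$. Dividing each equation by its right side gives a counterexample to Theorem 1 of the preprint [4].

**Example 5.2** (a nonsymmetric class with uniqueness)**.** Let $m=3$ and let $\mathcal A_2$ be nonnegative and diagonal. Let $\mathcal A_3$ be any nonsingular $\mathcal M$-tensor whose entries with three distinct indices vanish. Then
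$$S_i\subseteq\{e_i+e_j,\ 2e_j:\ j\ne i\}.$$
Irreducible selections with $|K|\ge2$ are balanced, and those with $|K|=1$ have $\rho(E)\le1$. So the equation is uniquely solvable in every dimension. System (1.2) and Example 5.1 show that neither zero restriction can simply be dropped.

The signs of the coefficients alone do not give this conclusion. The system
$$x_1^2-4x_2^2+9x_1=6,\qquad x_2^2-4x_1^2+9x_2=6$$
has a pattern of this kind, but its leading tensor is not an $\mathcal M$-tensor. It has the solutions $(1,1)$ and $(2,2)$.

The class also contains equations that violate (4.2). The system
$$2x_1^2-x_2^2+3x_1=1,\qquad 2x_2^2-x_1^2+3x_2=13$$
has $x_*=(1,2)^\top$, and the first component of the left side of (4.2) is $-1$. Theorem 4.1 still gives global and at least linear convergence.

**Example 5.3** (the model problems of [5])**.** The symmetric test problems with $m=3$ in [5] are uniquely solvable by Corollary 2.10(ii).

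The discretized Poisson problem of [5] has the form $F_i(x)=g(x_i)(Lx)_i$, where $g(t)=1+t+\cdots+t^{m-2}$ and $L=\mathcal A_2$ is a nonsingular tridiagonal M-matrix. For $m\ge3$ and $n\ge4$ its pattern has the obstruction $\alpha^2=e_2+e_3$, $\alpha^3=e_2$. So the pattern alone does not guarantee uniqueness. However, on $\Omega$ we have $Lx>0$, and
$$F'(x)=\operatorname{diag}\big(g(x_i)\big)L+\operatorname{diag}\big(g'(x_i)(Lx)_i\big)$$
is a nonsingular M-matrix. This problem is therefore uniquely solvable by Theorem 2.3.

## 6 Conclusions

A non-homogeneous $\mathcal M$-equation with $b>0$ always has a positive solution, but it may have several. We characterized uniqueness for all $b>0$ for given tensors, for off-diagonal zero patterns, and for symmetric tensors on such patterns. In dimension at least two and without zero restrictions, the theorem of Ding and Wei extends to no additional order in general. In the symmetric case it extends to exactly one additional consecutive order. Under the pattern conditions, the splitting iterations (4.1) converge from every nonnegative starting vector.

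Our patterns leave the diagonal entries free. We have not classified patterns that also prescribe zero diagonal entries, or the nonsymmetric patterns that give uniqueness under strict diagonal dominance.
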